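# Minimax Rates for Group-Sparse Mixed Linear Regression with Many Separated Components

Claude

*Autonomous unpublished manuscript*

**Summary:** Wang, Deng, Mai and Zhang (2024a) showed that their fast group-penalized EM (FGEM) algorithm, suitably initialized, estimates a sparse mixture of two linear regressions with squared error $O(s\log^2 n\,\log p/n)$. We determine the optimal rate when the number of components $K$ may grow. We assume well-conditioned Gaussian predictors, mixing weights at least of order $1/K$, $s\gtrsim\log K$ relevant variables, and separation $\Delta\gtrsim\sigma\sqrt{\log K}$, where $\sigma$ is the noise level. Given a warm start and an explicit sample size condition, a modification of FGEM attains average squared error
$$\sigma^2\Big(1+\frac{K\sigma}{\Delta}\Big)\frac{s\{K+\log(ep/s)\}}{n}$$
without sample splitting. A minimax lower bound matches this rate up to a constant. We also show that the order $\sqrt{\log K}$ in the separation condition cannot be reduced.

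**Key words:** EM algorithm; Finite mixture model; Group lasso; Minimax rate.

## 1. Introduction

Mixed linear regression (MLR) describes a population made up of $K$ unlabeled subgroups, each with its own coefficient vector. With many predictors it is usually fitted by penalized EM (Städler et al., 2010). Guarantees for the iterates were first obtained for two symmetric components (Wang et al., 2015; Yi and Caramanis, 2015). For two general components, Zhang et al. (2020) obtained squared error $s\log p\log n/n$ with sample splitting. Wang et al. (2024b) removed the splitting at the cost of another factor $\log n$. Wang et al. (2024a) obtained that same rate for FGEM, whose M-step uses one Gram matrix for all components. These results assume $K=2$, so they cannot show what is gained by selecting variables jointly across many components.

For growing $K$, the closest result is that of Kwon and Caramanis (2020), for isotropic predictors without sparsity. With balanced weights, they show that EM converges from distance $\Delta/(K\log K)$ when $\Delta\gtrsim\sigma K\log^2K$. It reaches error $\sigma\varepsilon$ with $\widetilde O(K^2p/\varepsilon^2)$ fresh observations per iteration. They leave open both smaller separations and the removal of splitting. Chen et al. (2020) and Cao et al. (2026) give algorithms that need no initial value, but do not identify sharp rates.

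We keep the group-penalized M-step of FGEM, replace its E-step, and add a truncation and a safeguard. Under the conditions of Section 3, the resulting algorithm has the following properties.

* For $K=2$, the squared error is $O\{\sigma^2s\log(ep/s)/n\}$ once $n\gtrsim s\log(ep/s)$. The coefficients need not be bounded, and the errors need not be Gaussian or homoscedastic.
* For general $K$, it attains the rate in the Summary, which is optimal in $n,p,s,K,\Delta$ and $\sigma$ simultaneously.
* It needs only separation of order $\sigma\sqrt{\log K}$. It tolerates initial error up to order $\Delta/\sqrt{\log K}$, with a sample size that grows with the initial error.

Our guarantees concern the modified algorithm, not FGEM itself.

Several ingredients are borrowed. Chen et al. (2020) used an oscillating function of the residual to damp distant components. Regev and Vijayaraghavan (2017) found the threshold $\sqrt{\log K}$ for Gaussian location mixtures, using diagonal dominance above it and moment matching below it. Truncation and decreasing penalties follow Wang et al. (2015) and Yi and Caramanis (2015). The benefit of the group lasso with observed labels is established in Lounici et al. (2011), and the route to $\log(ep/s)$ follows Bellec et al. (2018).

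Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

## 2. Method

### 2.1 *Background on the model and FGEM*

We observe $n$ independent copies of $(X,Y)$, where
$$Y=X^T\beta_W^*+\epsilon,\qquad X\sim N(0,\Sigma)\text{ is independent of }(W,\epsilon),\qquad \Pr(W=k)=\omega_k, \tag{1}$$
for $k=1,\dots,K$ and $K\ge2$. The only assumption on the errors is that, for some $\sigma>0$,
$$\Pr(|\epsilon|\le\sigma\mid W=k)\ge 2/3\quad\text{for all }k. \tag{2}$$
This holds for $N(0,\sigma^2)$ errors. It also allows unknown, skewed, heavy-tailed laws that vary with $k$.

Write $B^*=(\beta_1^*,\dots,\beta_K^*)$ and $\|v\|_\Sigma^2=v^T\Sigma v$. Let $P$ and $P_n$ denote population and sample means, and put $\widehat\Sigma=P_nXX^T$. The M-step of FGEM minimizes
$$\sum_{k=1}^K\big(\beta_k^T\widehat\Sigma\beta_k-2\widehat\rho_k^T\beta_k\big)+\mu\sum_{j=1}^p\Big(\sum_{k=1}^K\beta_{kj}^2\Big)^{1/2}, \tag{3}$$
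where $\widehat\rho_k$ is a posterior-weighted mean of the $X_iY_i$.

Even with exact labels and no noise, this choice gives $\widehat\rho_k-\widehat\Sigma\beta_k^*=(\widehat\Sigma_k-\widehat\Sigma)\beta_k^*$, where $\widehat\Sigma_k$ is the Gram matrix of group $k$. The discrepancy scales with the signal rather than with $\sigma$. We therefore construct a different $\widehat\rho_k$.

### 2.2 *A band-pass replacement for the E-step*

Let $L=K^2$, and let $\operatorname{Av}$ denote the average over $\xi\in\{1+j/L:1\le j\le L\}$. For a bandwidth $h\ge4\sigma$, put
$$\psi(u)=\operatorname{Av}\sin(\xi u),\qquad R(b)=(Y-X^Tb)/h,\qquad w_l(\xi)=\omega_lE\{\cos(\xi\epsilon/h)\mid W=l\}.$$
By (2) and $\cos(1/2)\ge7/8$, we have $\omega_l/4\le w_l(\xi)\le\omega_l$ for all $\xi\in[1,2]$.

For a current value $B=(b_1,\dots,b_K)$, let $G_{kl}(\xi)=\exp\{-\xi^2\|\beta_l^*-b_k\|_\Sigma^2/(2h^2)\}$ and $a_{kl}=\operatorname{Av}(\xi G_{kl}w_l)$. The independence in (1) and Gaussian integration by parts give
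$$P\cos\{\xi R(b_k)\}=\sum_lG_{kl}w_l,\qquad P\psi'\{R(b_k)\}=\sum_la_{kl},\qquad hP[X\psi\{R(b_k)\}]=\sum_la_{kl}\Sigma(\beta_l^*-b_k). \tag{4}$$

Since $\xi\ge1$, the terms with $l\ne k$ are exponentially small when $b_k$ is near $\beta_k^*$. We estimate and subtract them. Define
$$\widehat c_k(\xi)=P_n\cos\{\xi R(b_k)\},\qquad \widehat G_{kl}(\xi)=\exp\{-\xi^2\|b_l-b_k\|^2_{\widehat\Sigma}/(2h^2)\},\qquad \widehat w(\xi)=\widehat G(\xi)^{-1}\widehat c(\xi).$$
With $\widehat a_k=P_n\psi'\{R(b_k)\}$ and $\widehat a_{kl}=\operatorname{Av}(\xi\widehat G_{kl}\widehat w_l)$, set
$$\widehat\rho_k=\widehat\Sigma b_k+\frac1{\widehat a_k}\Big(hP_n[X\psi\{R(b_k)\}]-\sum_{l\ne k}\widehat a_{kl}\widehat\Sigma(b_l-b_k)\Big). \tag{5}$$
Computing all the $\widehat\rho_k$ takes $O(npK+nK^3+K^5)$ operations. Each lies in the range of $\widehat\Sigma$, so (3) has a minimizer.

### 2.3 *The algorithm*

Let $\mathcal H_s$ keep the $s$ entries of a vector that are largest in absolute value.

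> **Algorithm 1** (Band-pass FGEM). Start from $\widehat B^{(0)}$ with $s$-sparse columns. For $t=0,1,\dots$:
>
> 1. Compute (5) with $B=\widehat B^{(t)}$ and $h=h_t$. Stop if it is undefined.
> 2. Minimize (3) with $\mu=\mu_t$, and apply $\mathcal H_s$ to each column to obtain $g_1,\dots,g_K$.
> 3. For each $k$, minimize $\beta^T\widehat\Sigma\beta-2\widehat\rho_k^T\beta+\lambda_t\|\beta\|_1$, and apply $\mathcal H_s$ to obtain $\ell_k$.
> 4. Set $\widehat\beta_k^{(t+1)}=g_k$ if $\|g_k-\ell_k\|_2\le\alpha_t/3$, and $\widehat\beta_k^{(t+1)}=\ell_k$ otherwise.

Step 2 controls the average error. Steps 3 and 4 keep every individual component inside its basin of attraction.

### 2.4 *Tuning parameters*

Define
$$d=s\log(ep/s),\qquad \bar d=s+d/K,\qquad V(h)=K(1+Kh/\Delta).$$
Given a bound $r_0$ on the initial error and a small constant $\gamma$, let $r_t=2^{-t}r_0$ and
$$h_t=\frac{r_t}\gamma\vee4\sigma,\qquad \alpha_t=r_t\vee\frac{8\sigma}\gamma\sqrt{\frac{V(\sigma)d}n},\qquad \bar\alpha_t=r_t\vee\frac{8\sigma}\gamma\sqrt{\frac{V(\sigma)\bar d}n}.$$
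The penalties are $\lambda_t=\alpha_t\sqrt{\gamma/s}$ and $\mu_t=\bar\alpha_t\sqrt{\gamma K/s}$. Thus the algorithm uses $K$ and the bounds $s,\sigma,\Delta,r_0$. It does not use $\Sigma$, the weights, or the error laws.

## 3. Theory

The parameter space $\Theta^*$ consists of the models (1)–(2) in which $B^*$ has at most $s$ nonzero rows, $\min_k\omega_k\ge c_w/K$, and $\min_{k\ne l}\|\beta_k^*-\beta_l^*\|_\Sigma\ge\Delta$. Throughout, $\log K\le s\le p$. We measure error by
$$e_2(B)=K^{-1/2}\|B-B^*\|_F,\qquad e_\infty(B)=\max_k\|b_k-\beta_k^*\|_2.$$

We use four conditions.

* **(C1)** The eigenvalues of $\Sigma$ lie in $[1/M,M]$.
* **(C2)** $\Delta\ge C_0\sigma\sqrt{\log K}$.
* **(C3)** $e_\infty(\widehat B^{(0)})\le r_0\le\Delta/(C_0\sqrt{\log K})$.
* **(C4)** $n\ge C_0V(\sigma+r_0)\,d$.

For fixed $K$, these ask for a large constant signal-to-noise ratio, an initial error that is a small multiple of $\Delta$, and $n\gtrsim s\log(ep/s)$. A non-sparse initial value can be truncated by $\mathcal H_s$, which at most doubles its error.

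**THEOREM 1.** *There are constants $\gamma,C_0,C$, depending only on $M$ and $c_w$, with the following property. Consider a model in $\Theta^*$ under (C1)–(C4), where $\widehat B^{(0)}$ may depend on the data. Let $H=2+\log_2\{1+r_0/(\gamma\sigma)\}$. With probability at least $1-He^{-\bar d}$, for all $t\ge0$,*
$$e_2(\widehat B^{(t)})\le2^{-t}r_0+C\sigma\sqrt{\Big(1+\frac{K\sigma}\Delta\Big)\frac{s\{K+\log(ep/s)\}}n},$$
$$e_\infty(\widehat B^{(t)})\le2^{-t}r_0+C\sigma\sqrt{\Big(1+\frac{K\sigma}\Delta\Big)\frac{Ks\log(ep/s)}n}.$$

The two-component models of Wang et al. (2024a) belong to $\Theta^*$ with $2s$ in place of $s$, and $H$ is bounded in their setting. Theorem 1 therefore removes the factor $\log^2n$ from both their squared error and their sample size condition.

In the balanced setting of Kwon and Caramanis (2020), with $s=p\ge\log K$, Theorem 1 needs $O(Kp/\varepsilon^2)$ observations in total to reach error $\sigma\varepsilon$, for $\varepsilon\le 1$.

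For the lower bounds, let $\Theta_0\subset\Theta^*$ be the submodel with $\Sigma=I$, $\omega_k=1/K$ and $N(0,\sigma^2)$ errors in every component. The bounds remain valid when the losses are minimized over relabelings.

**THEOREM 2.** *Let $\Delta\ge\sigma$ and $2\lceil\log K\rceil\le s\le p$. There is an absolute constant $c>0$ such that every estimator $\widehat B$ satisfies*
$$\sup_{\Theta_0}\Pr\Big[e_\infty^2(\widehat B)\ge c\sigma^2\min\Big\{1,\frac{V(\sigma)d}n\Big\}\Big]\ge\frac1{20},$$
*and, if $n\ge V(\sigma)d$,*
$$\sup_{\Theta_0}\Pr\Big\{e_2^2(\widehat B)\ge c\sigma^2\frac{V(\sigma)\bar d}n\Big\}\ge\frac1{20}.$$
*This holds even if the estimator is given an initial value with $e_\infty\le\sigma/8$.*

Both rates in Theorem 1 are therefore optimal. When $r_0\lesssim\sigma+\Delta/K$, condition (C4) is also necessary, up to a constant, for $e_\infty$ to be a small multiple of $\sigma$.

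The ratio of the two squared rates is of order $\min\{K,\log(ep/s)\}$, which quantifies the gain from sharing a support. The factor $1+K\sigma/\Delta$ is the cost of the missing labels.

The next result concerns (C2).

**THEOREM 3.** *Let $K$ exceed an absolute constant, $\sigma\le\Delta\le\sigma\sqrt{\log K}$ and $2\lceil\log K\rceil\le s\le p$. There is an absolute constant $c>0$ such that, for all sufficiently large $n$, every estimator satisfies*
$$\sup_{\Theta_0}\Pr\Big\{e_2^2(\widehat B)\ge c\,\frac{\sigma^2\log K}{\Delta^2}\cdot\sigma^2\frac{V(\sigma)s}n\Big\}\ge\frac1{20}.$$

If $\log(ep/s)\le K$, then $\bar d\le2s$. In that case no estimator attains the first rate of Theorem 1 when $1\le\Delta/\sigma=o(\sqrt{\log K})$.

Finally, with more data an initial value can be found by exhaustive search.

**PROPOSITION 1.** *Consider a model in $\Theta^*$ under (C1). Suppose $\Delta\ge C_1\sigma\sqrt{\log K}$ and $n\ge C_1K^2d$, with $C_1=C_1(M,c_w)$ large. There is an estimator with $s$-sparse columns that, after relabeling, satisfies $e_\infty\le C\sigma$ with probability at least $1-e^{-\bar d}$.*

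For $C_1$ large enough, this estimator satisfies (C3) and (C4) with $r_0=C\sigma$. In this range, and for $s\ge2\lceil\log K\rceil$, the rates of Theorem 1 are thus minimax with no initial value supplied.

## 4. Discussion

We have determined the minimax rate for group-sparse MLR with many separated components, and shown that an algorithm with the FGEM M-step attains it from a warm start. Condition (2) also covers unequal error variances, an extension raised by Wang et al. (2024a).

The results have limits. The initializer in Proposition 1 is not computationally efficient, and the tuning is not adaptive. The identities (4) rely on Gaussian predictors that are independent of the labels. We have not studied numerical performance.

## Supplementary Materials

### S.1 *Technical lemmas*

In S.1 and S.2, constants $C$ depend only on $(M,c_w)$, and $\gamma$ is taken small relative to them. For a vector or matrix $A$, let $\|A\|_{(s)}$ be the largest Frobenius norm of $s$ of its rows. Let $S$ be a set of $s$ rows containing the support of $B^*$.

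Fix $h$, write $V=V(h)$, $N=n/V$, $\tau=\sqrt{d/N}$ and $\bar\tau=\sqrt{\bar d/N}$, and assume
$$4\sigma\le h\le\gamma\Delta/\sqrt{\log K},\qquad\tau\le\gamma^2. \tag{6}$$
We use $\log K\le s\le\bar d\le2d$ and $d\le K\bar d$ repeatedly.

**LEMMA 1.** *If $g\in\{\psi,\psi',\psi''\}$, $\|b-\beta_k^*\|_2\le\gamma h$, $\|v\|_2=1$ and $m\ge0$ is an integer, then*
$$E\big[(X^Tv)^{2m}g\{R(b)\}^2\big]\le C^{m+1}m!\,(\omega_k+h/\Delta).$$

*Proof.* The function $g$ is the real part of $\operatorname{Av}(c_\xi e^{i\xi u})$ with $|c_\xi|\le4$. So for $Z\sim N(a,t^2)$,
$$Eg(Z)^2\le\frac{16}{L^2}\sum_{j,j'}e^{-(j-j')^2t^2/(2L^2)}\le16\Big(\frac1L+\frac{\sqrt{2\pi}}t\Big). \tag{7}$$

Rescale so that $\|v\|_\Sigma=1$, which costs a factor $M^m$. Then $(X^Tv)^{2m}\le4^mm!\,e^{(X^Tv)^2/4}$. Weighting the law of $X$ by $2^{-1/2}e^{(X^Tv)^2/4}$ gives $N(0,\Sigma+\Sigma vv^T\Sigma)$.

Under this law, given $\epsilon$ and $W=l\ne k$, the variable $R(b)$ is Gaussian with standard deviation at least $\Delta/(2h)$, so (7) applies. On $\{W=k\}$ use $|g|\le4$. Finally, $1/L\le C\omega_k$. ∎

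The next lemma says that the $K$ scores are nearly orthogonal, whatever the geometry of the coefficients. It is what produces the sum $K+\log(ep/s)$ in the rate.

**LEMMA 2.** *Let $\Psi=(\psi\{R(\beta_k^*)\}/\omega_k)_{k\le K}$. Then $E\Psi\Psi^T\preceq CVI$.*

*Proof.* Condition on $W=m$, and put $z_k=\beta_m^*-\beta_k^*$. For $k,l\ne m$, the product formula for sines gives
$$|E(\Psi_k\Psi_l\mid W=m)|\le CK^2\sum_\pm\operatorname{Av}_\xi\operatorname{Av}_{\xi'}\exp\{-\|\pm\xi z_k-\xi'z_l\|_\Sigma^2/(2h^2)\}.$$

Fix $z=\pm\xi z_k$, so that $\|z\|_\Sigma\ge\Delta$. Let $J$ be the set of $l\ne m$ for which $\|z-\xi'z_l\|_\Sigma\le\Delta/4$ for some $\xi'\in[1,2]$. Each such $z_l$ is within $\Delta/4$ of the segment from $z/2$ to $z$, and the $z_l$ are $\Delta$-separated. Hence
$$|J|\le1+\|z\|_\Sigma/\Delta\le2\|z\|_\Sigma/\Delta.$$

For $l\in J$ we have $\|z_l\|_\Sigma\ge\|z\|_\Sigma/3$. Comparing the average over $\xi'$ with a Gaussian integral bounds it by $1/L+\sqrt{2\pi}h/\|z_l\|_\Sigma$. For $l\notin J$, the average is at most $e^{-\Delta^2/(32h^2)}\le K^{-2}$. The sum over $l\ne m$ is therefore at most $C(1/K+h/\Delta)$.

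It follows that the matrix $\{E(\Psi_k\Psi_l\mid W=m)\}_{k,l\ne m}$ has absolute row sums, and hence operator norm, at most $CV$. For a unit vector $v$,
$$E(v^T\Psi)^2\le\sum_m\omega_m\big(2v_m^2/\omega_m^2+CV\big)\le CV.\qquad∎$$

Define
$$Z_k(b)=\frac h{\omega_k}(P_n-P)[X\psi\{R(b)\}],\qquad Z_k^*=Z_k(\beta_k^*),\qquad Z^*=(Z_1^*,\dots,Z_K^*).$$

**LEMMA 3.** *With probability at least $1-e^{-\bar d}$, the following hold for all $k$, all grid points $\xi$, and all $s$-sparse $b$ with $\|b-\beta_k^*\|_2\le\gamma h$.*

*(a) $|u^T(\widehat\Sigma-\Sigma)v|\le C\sqrt{d/n}\,\|u\|_2\|v\|_2$ for all $2s$-sparse $u,v$.*

*(b) $|(P_n-P)\cos\{\xi R(\beta_k^*)\}|\le C\sqrt{d/n}$.*

*(c) $|(P_n-P)\psi'\{R(b)\}|\le C\omega_k\tau$, and $\|Z_k(b)-Z_k^*\|_{(s)}\le C(\tau\|b-\beta_k^*\|_2+h/\sqrt N)$.*

*(d) $\|Z_k^*\|_{(s)}\le Ch\tau$, and $\|Z^*\|_{(s)}\le Ch\sqrt K\,\bar\tau$.*

*Proof.* We choose constants so that each of the finitely many groups of events below fails with probability at most $e^{-\bar d}/20$. There are at most $e^d$ supports of size $s$. Suprema over sparse unit vectors therefore reduce, up to a constant factor, to maxima over nets of size $e^{Cd}$. Part (a) follows from Bernstein's inequality for products of Gaussian variables, and (b) from Hoeffding's inequality.

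*Bernstein bounds.* Say that $f$ has scale $a$ if $E|f|^m\le m!\,V^{m-1}a^m$ for all integers $m\ge2$. By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10),
$$\Pr\big\{|(P_n-P)f|>2a(\sqrt{x/N}+x/N)\big\}\le2e^{-x}. \tag{8}$$

We have $(\omega_k+h/\Delta)/\omega_k^m\le C^mV^{m-1}$. So, by Lemma 1, $\psi'\{R(\beta_k^*)\}/\omega_k$ has scale $C$, and $(h/\omega_k)X^Tv\,\psi\{R(\beta_k^*)\}$ has scale $Ch$ for unit $v$. Taking $x=Cd$ proves the first bound in (d), and the first bound in (c) at $b=\beta_k^*$. Taking $x=C\bar d$ and a net on the single support $S$ gives
$$\|Z_S^*\|_F\le Ch\sqrt K\,\bar\tau. \tag{9}$$

*Uniformity in $b$.* Let $f_b$ be either $(h/\omega_k)X^Tv\,\psi\{R(b)\}$ or $(h/\omega_k)\psi'\{R(b)\}$. Write $f_b-f_{b'}$ as an integral along the segment from $b'$ to $b$. Jensen's inequality, the bound $|xy|^m\le x^{2m}+y^{2m}$ and Lemma 1 show that $f_b-f_{b'}$ has scale $C\|b-b'\|_2$.

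For $r\le\gamma h$, let $T_r$ be the set of $s$-sparse vectors within $r$ of $\beta_k^*$. It has $2^{-i}r$-nets of log-cardinality at most $Cd(i+1)$, starting from $\{\beta_k^*\}$ at $i=0$. Fix $x\ge d$. Apply (8), with $C(i+1)x$ in place of $x$, to the links between levels $i$ and $i+1$, and sum over $i$. With probability at least $1-e^{-x}$,
$$\sup_{b\in T_r}|(P_n-P)(f_b-f_{\beta_k^*})|\le Cr(\sqrt{x/N}+x/N).$$

Use this with $r=2^{-j}\gamma h$ and $x=Cd+j$, for all $j\ge0$, all $k$, and all $v$ in the net. Given $b\ne\beta_k^*$, choose $j$ with $r/2<\|b-\beta_k^*\|_2\le r$. Since $2^{-j}(\sqrt j+j)$ is bounded, the right side is at most $C(\tau\|b-\beta_k^*\|_2+h/\sqrt N)$. This proves (c).

*The group bound.* Write $X=\Gamma X_S+X^\perp$ with $\Gamma=\Sigma_{\cdot S}\Sigma_{SS}^{-1}$, so that $\|\Gamma\|_{op}\le M^2$. The vector $X^\perp$ is centered Gaussian with covariance at most $MI$. It is independent of $(X_S,W,\epsilon)$, and hence of $\Psi$. Thus
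$$Z^*=\Gamma Z_S^*+hP_n(X^\perp\Psi^T),$$
and (9) controls the first term.

Let $A=\sum_i\Psi_i\Psi_i^T$. We use the matrix Chernoff inequality (Tropp, 2012). For a sum of independent positive semidefinite $q\times q$ matrices of norm at most $D$, whose mean has norm at most $m_0$, the norm of the sum exceeds $y\ge e^2m_0$ with probability at most $qe^{-y/D}$.

Apply it to each diagonal entry of $A$ with $D=CK^2$, and to $A$ itself with $D=CK^3$. By Lemma 2 and $nV\ge V^2d\ge K^2d$,
$$\operatorname{tr}A\le CK(nV+K^2\bar d)\le CKnV,\qquad\|A\|_{op}\le C(nV+K^3\bar d)\le CnVK\bar d/d.$$

Now condition on the $\Psi_i$. The Frobenius norm of any $s$ given rows of $\sum_iX_i^\perp\Psi_i^T$ has mean at most $(Ms\operatorname{tr}A)^{1/2}$. It is an $(M\|A\|_{op})^{1/2}$-Lipschitz function of standard Gaussian variables. Gaussian concentration and a union bound over supports give
$$\Big\|\sum_iX_i^\perp\Psi_i^T\Big\|_{(s)}^2\le C(s\operatorname{tr}A+d\|A\|_{op})\le CnVK\bar d.$$
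Multiplying by $h^2/n^2$ completes (d). ∎

**LEMMA 4.** *On the event of Lemma 3, let $B$ have $s$-sparse columns and $e_\infty(B)\le\gamma h$. Then (5) is well defined, and the matrix $\mathcal E$ with columns $\mathcal E_k=\widehat\rho_k-\widehat\Sigma\beta_k^*$ satisfies*
$$\max_k\|\mathcal E_k\|_{(s)}\le C\{\gamma e_\infty(B)+h\tau\},\qquad K^{-1/2}\|\mathcal E\|_{(s)}\le C\{\gamma e_2(B)+h\bar\tau\}.$$

*Proof.* Put $\delta_k=b_k-\beta_k^*$ and $\eta=e_\infty(B)/h+\sqrt{d/n}\le2\gamma$.

*Cross terms.* For $k\ne l$, let $y=y_{kl}=\|\beta_l^*-\beta_k^*\|_\Sigma/h$. By (6), $y\ge\sqrt{\log K}/\gamma$. For small $\gamma$ this gives
$$y^3e^{-y^2/8}\le\gamma K^{-3}. \tag{10}$$

By (a), both $\|\beta_l^*-b_k\|_\Sigma/h$ and $\|b_l-b_k\|_{\widehat\Sigma}/h$ are within $C\eta y\le y/2$ of $y$. Therefore
$$G_{kl}\vee\widehat G_{kl}\le e^{-y^2/8},\qquad|G_{kl}-\widehat G_{kl}|\le C\eta y^2e^{-y^2/8}.$$
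Also $\widehat G_{kk}=1$ and $|G_{kk}-1|\le C\eta$. By (10), $\widehat G$ is diagonally dominant, with $\|\widehat G^{-1}\|_{\infty\to\infty}\le2$.

The cosine is Lipschitz, so (a), (b) and (4) give $\|\widehat c-Gw\|_\infty\le C\eta$. Hence $\|\widehat c-\widehat Gw\|_\infty\le C\eta$, and so $\|\widehat w-w\|_\infty\le C\eta$.

Again by (a), the vectors $\Sigma(\beta_l^*-b_k)$ and $\widehat\Sigma(b_l-b_k)$ have $\|\cdot\|_{(s)}$-norm at most $Chy$, and differ by at most $C\eta hy$ in that norm. Consequently
$$Q_k=\sum_{l\ne k}\big\{a_{kl}\Sigma(\beta_l^*-b_k)-\widehat a_{kl}\widehat\Sigma(b_l-b_k)\big\}$$
satisfies
$$\|Q_k\|_{(s)}\le C\eta h\sum_{l\ne k}y_{kl}^3e^{-y_{kl}^2/8}\le C\gamma\eta h/K^2.$$

*The normalizer.* We have $a_{kk}\ge\omega_k/8$ and $\sum_{l\ne k}a_{kl}\le C\gamma\omega_k$. By (4) and (c), $|\widehat a_k-a_{kk}|\le C\gamma\omega_k$. In particular, $\widehat a_k\ge\omega_k/16$.

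*Conclusion.* Substituting (4) into (5) gives
$$\mathcal E_k=(\widehat\Sigma-\Sigma)\delta_k+\Big(1-\frac{a_{kk}}{\widehat a_k}\Big)\Sigma\delta_k+\frac{\omega_k}{\widehat a_k}Z_k(b_k)+\frac{Q_k}{\widehat a_k}.$$
By (a), (c) and the bounds above,
$$\Big\|\mathcal E_k-\frac{\omega_k}{\widehat a_k}Z_k^*\Big\|_{(s)}\le C\Big(\gamma\|\delta_k\|_2+\frac h{\sqrt N}+\frac{\gamma\eta h}K\Big).$$
Both $N^{-1/2}$ and $\sqrt{d/n}$ are at most $\min(\tau,\bar\tau)$. The first claim now follows from (d). For the second, sum the squares over $k$, use $e_\infty\le\sqrt Ke_2$, and apply (d) with $\omega_k/\widehat a_k\le16$. ∎

**LEMMA 5.** *On the event of Lemma 3, suppose $\|\mathcal E\|_{(s)}\le\mu\sqrt s/4$. Then every minimizer of (3) is within $4M\mu\sqrt s$ of $B^*$ in Frobenius norm. The same statement holds for a single column with the lasso penalty.*

*Proof.* Let $U$ be the error, and let $\|U\|_{2,1}$ be the sum of its row norms. Separating the $s$ largest rows of $\mathcal E$ gives
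$$\langle\mathcal E,U\rangle\le\|\mathcal E\|_{(s)}\big(\|U\|_F+\|U\|_{2,1}/\sqrt s\big).$$
Comparing the objective at the minimizer and at $B^*$ then yields
$$0\le\operatorname{tr}(U^T\widehat\Sigma U)\le2\mu\sqrt s\,\|U\|_F-\tfrac\mu2\|U_{S^c}\|_{2,1}.$$
Hence $\|U\|_{2,1}\le5\sqrt s\,\|U\|_F$.

Split any vector $u$ into blocks of $s$ coordinates in decreasing order of magnitude. Then (a) gives
$$|u^T(\widehat\Sigma-\Sigma)u|\le C\gamma\big(\|u\|_2+\|u\|_1/\sqrt s\big)^2.$$
The columns of $U$ satisfy $\sum_k\|u_k\|_1^2\le\|U\|_{2,1}^2$, by Minkowski's inequality. So $\operatorname{tr}(U^T\widehat\Sigma U)\ge\|U\|_F^2/(2M)$, and the claim follows. The argument does not depend on the number of columns. ∎

### S.2 *Proof of Theorem 1*

Take $\gamma\le1/4$ and $C_0=4\gamma^{-5}$. Then $V(h_t)\le V(\sigma+r_0)/\gamma$, so every $h_t$ satisfies (6) with $\tau\le\gamma^2/2$. Also $\alpha_t\le\gamma h_t$. Considering the cases $h_t=r_t/\gamma$ and $h_t=4\sigma$ separately, and using $V(4\sigma)\le4V(\sigma)$, we get
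$$h_t\tau\le\gamma\alpha_t,\qquad h_t\bar\tau\le\gamma\bar\alpha_t.$$
The deterministic sequence $h_t$ takes at most $H$ values. With probability at least $1-He^{-\bar d}$, Lemma 3 holds for all of them.

On this event, we show by induction that $e_\infty(\widehat B^{(t)})\le\alpha_t$ and $e_2(\widehat B^{(t)})\le\bar\alpha_t$. The case $t=0$ is (C3). If the claim holds at $t$, then for small $\gamma$ Lemma 4 gives
$$\max_k\|\mathcal E_k\|_{(s)}\le C\gamma\alpha_t\le\lambda_t\sqrt s/4,\qquad\|\mathcal E\|_{(s)}\le C\gamma\sqrt K\,\bar\alpha_t\le\mu_t\sqrt s/4.$$

Truncation at most doubles the distance to an $s$-sparse vector. So if $8M\sqrt\gamma\le1/6$, Lemma 5 gives
$$\max_k\|\ell_k-\beta_k^*\|_2\le\alpha_t/6,\qquad e_2(g_1,\dots,g_K)\le\bar\alpha_t/6.$$

If step 4 accepts $g_k$, its error is at most $\alpha_t/2$. If it rejects $g_k$, then $\|g_k-\beta_k^*\|_2>\alpha_t/6\ge\|\ell_k-\beta_k^*\|_2$. In both cases the new error is at most $\min(\alpha_t/2,\|g_k-\beta_k^*\|_2)$. Since $\alpha_{t+1}\ge\alpha_t/2$ and $\bar\alpha_{t+1}\ge\bar\alpha_t/2$, the induction is complete. ∎

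### S.3 *Proof of Theorem 2*

Rescale so that $\sigma=1$. Constants are now absolute, and $\phi$ is the standard normal density.

We use Fano's inequality in the following form. Suppose a parameter is uniform on a set $\mathcal U$ with $|\mathcal U|\ge2$, and each corresponding law has Kullback–Leibler divergence at most $0.4\log|\mathcal U|$ from one fixed law. Then every decoder errs with probability at least $1/10$.

*A random configuration.* Let $m=\lceil\log K\rceil$, and split $X=(X',X'')$ with $X'\in\mathbb R^m$. Call the first $K'=\lfloor K/2\rfloor$ components inner and the others outer. With $\kappa^2=e^9\Delta^2/m$, draw independent vectors
$$\theta_k\sim N(0,\kappa^2I_m)\ \text{ for inner }k,\qquad\theta_l\sim N(0,9\kappa^2I_m)\ \text{ for outer }l.$$

We have $\Pr(\chi_m^2\le e^{-9}m)\le e^{-4m}\le K^{-4}$. So the $\theta$'s are $\Delta$-separated with probability at least $7/8$. Moreover, $\varrho=\kappa\|X'\|_2$ satisfies $\Pr(\varrho<1)\le K^{-4}$ and $E\varrho^j\le C\Delta^j$ for $j\le3$.

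Let $\mathcal N(y)$ count the outer $l$ with $|y-X'^T\theta_l|\le1$. Given $X'$, it is binomial with at least $K/2$ trials and success probability
$$q(y)\ge\frac2{3\varrho}\,\phi\Big(\frac{|y|+1}{3\varrho}\Big).$$
Thus, when $\varrho\ge1$,
$$E\Big\{\frac1{1+\mathcal N(y)}\,\Big|\,X'\Big\}\le\frac2{Kq(y)},\qquad\frac1{q(\varrho g+z)}\le C\varrho\,e^{(g^2+z^2)/6}. \tag{11}$$

For inner $k$, define
$$J_k=E\Big\{\frac{e^{\epsilon^2/8}}{1+\mathcal N(X'^T\theta_k+\epsilon)}\,\Big|\,\theta\Big\}.$$
Given $X'$, the variable $X'^T\theta_k/\varrho$ is standard normal and independent of the outer vectors. By (11), $EJ_k\le C\min(1,\Delta/K)\le CK/V(1)$. By Markov's inequality, we can fix a $\Delta$-separated realization with $J_k\le CK/V(1)$ for at least half of the inner $k$. Call these indices good.

*Information about one column.* Consider $\beta_k^*=(\theta_k,u_k)$, where $\|u_k\|_2\le1/8$ for all $k$ and $u_l=0$ for outer $l$. The known initial value has columns $b_k^0=(\theta_k,0)$.

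Fix a good $k$, and let $\mathbb Q$ be the law of one observation when $u_k$ is replaced by $0$. Put $z=y-X'^T\theta_k$ and $a=X''^Tu_k$. The conditional density of $Y$ under $\mathbb Q$ is at least $e^{-1/2}K^{-1}\phi(z)\{1+\mathcal N(y)\}$. Hence
$$\chi^2(\mathbb P\,\|\,\mathbb Q)\le\frac CK\,E\int\frac{\phi(z)\,(e^{za-a^2/2}-1)^2}{1+\mathcal N(y)}\,dz.$$

We have $(e^{za-a^2/2}-1)^2\le a^2(|z|+|a|)^2e^{z^2/16+16a^2}$. The variable $a$ is independent of $X'$, and the mean of this bound over $a$ is at most $C\|u_k\|_2^2e^{z^2/8}$. Therefore, whatever the other inner columns are,
$$\mathrm{KL}(\mathbb P^n\,\|\,\mathbb Q^n)\le Cn\|u_k\|_2^2J_k/K\le Cn\|u_k\|_2^2/V(1). \tag{12}$$

*From decoding to estimation.* Suppose $u_k$ ranges over a $2\zeta$-separated set, with $\zeta\le1/8$. Decode it by taking the column of $\widehat B$ nearest to $b_k^0$ and rounding its last $p-m$ coordinates to that set.

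Fix any labeling of $\widehat B$. If $u_k$ is decoded wrongly, then either column $k$ has error at least $\zeta$, or another column lies within $1/4$ of $b_k^0$ and so has error at least $5/8$. Each column is charged at most twice in this way. The number of columns with error at least $\zeta$ is thus at least half the number of wrong decodings.

*Two families.* Note that $s-m\ge s/2$. The Varshamov–Gilbert bounds (Massart, 2007, Lemmas 4.7 and 4.10) give a $c$-separated set of $(s-m)$-sparse vectors in the unit ball of $\mathbb R^{p-m}$ with log-cardinality at least $cd$. They also give such a set on one fixed support with log-cardinality at least $cs$. Each set has at least two elements.

First, let one good $u_k$ be uniform on the first set, scaled by $c\min\{1,V(1)d/n\}^{1/2}$, and let the other $u$'s vanish. By (12) and Fano's inequality, with probability at least $1/10$,
$$Ke_2^2\ge e_\infty^2\ge c\min\{1,V(1)d/n\}.$$

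Second, suppose $n\ge V(1)d$. Let all good $u_k$ be independent and uniform on the second set, scaled by $c\{V(1)s/n\}^{1/2}$. Conditioning on the other columns shows that each is decoded wrongly with probability at least $1/10$. So with probability at least $1/20$, at least a fraction $1/20$ of them are wrong, and then $e_2^2\ge cV(1)s/n$.

Both families lie in $\Theta_0$, and $\max(s,d/K)\ge\bar d/2$. ∎

### S.4 *Proof of Theorem 3*

Use the random configuration of S.3. Let $v=\{\phi'(y-X'^T\theta_k)\}_{k\le K'}$, and define the information matrix
$$\mathcal I=\frac1K\,E_{X'}\int\frac{vv^T}{\sum_{j\le K}\phi(y-X'^T\theta_j)}\,dy.$$

Put $D=\lceil m/10\rceil$. Let $\Pi$ be the projection onto the orthogonal complement of the vectors $\{\pi(\theta_k)\}_{k\le K'}$, where $\pi$ ranges over polynomials of degree less than $D$. These polynomials form a space of dimension at most $\binom{m+D}D\le CK^{0.34}$. So $\Pi$ has rank at least $K'/2$ for large $K$.

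For a standard normal $g$, truncating the Hermite expansion of $f$ below degree $D$ leaves mean squared error at most $Ef'(g)^2/D$. Apply this to $f(t)=\phi'(y-\varrho t)$ at $t=X'^T\theta_k/\varrho$, which is linear in $\theta_k$. For fixed $X'$ and $y$, averaging over the inner vectors gives
$$E\|\Pi v\|_2^2\le K'\varrho^2D^{-1}E\phi''(y-\varrho g)^2.$$

On $\{\varrho\ge1,\ \mathcal N(y)\ge1\}$, the denominator in $\mathcal I$ is at least $c\{1+\mathcal N(y)\}$, which does not involve the inner vectors. By (11), this region contributes at most
$$\frac C{KD}\,E\Big\{\varrho^2\,1_{\varrho\ge1}\int\frac{\phi''(z)^2}{q(\varrho g+z)}\,dz\Big\}\le\frac{C\Delta^3}{KD}$$
to $E\operatorname{tr}(\Pi\mathcal I)$.

On the complement, use $\|\Pi v\|_2\le\|v\|_2$, the identity $\phi'(z)^2/\phi(z)=z^2\phi(z)$, and $\Pr\{\mathcal N(y)=0\mid X'\}\le C\{Kq(y)\}^{-2}$. By (11), the contribution is at most $K^{-4}+C\Delta^2/K^2$.

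We can therefore fix a $\Delta$-separated realization with $\operatorname{tr}(\Pi\mathcal I)\le C\Delta^3/(K\log K)$. There is then a subspace $\mathcal C$ of dimension at least $K'/4$ on which
$$x^T\mathcal Ix\le\Lambda\|x\|_2^2,\qquad\Lambda=\frac{C\Delta^3}{K^2\log K}.$$

Let $U=(u_1,\dots,u_{K'})$ be supported on $s-m$ fixed rows, each lying in $\mathcal C$. These matrices form a space of dimension at least $csK$. Note that
$$\int\frac{\{\phi(z-a)-\phi(z)+a\phi'(z)\}^2}{\phi(z)}\,dz=e^{a^2}-1-a^2.$$
Together with the Cauchy–Schwarz inequality, this gives, for $\|U\|_F\le1/8$,
$$\chi^2(\mathbb P_U\,\|\,\mathbb P_0)\le2\operatorname{tr}(U\mathcal IU^T)+C\|U\|_F^4\le2\Lambda\|U\|_F^2+C\|U\|_F^4.$$

Take a maximal $r/2$-packing of the ball of radius $r$ in this space, where $r^2=csK/(n\Lambda)$. Its log-cardinality is at least $\log2$ times the dimension. For large $n$ the quartic term is negligible, and any labeling with Frobenius error below $r/4$ is determined by the $b_k^0$. Fano's inequality then gives, with probability at least $1/10$,
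$$e_2^2\ge\frac{r^2}{16K}\ge\frac{c\,sK^2\log K}{n\Delta^3}.$$
Since $V(1)\le2K^2/\Delta$ in the stated range, the theorem follows. ∎

### S.5 *Proof of Proposition 1*

Let $h=4\sigma$, $\varepsilon_0=c_w/(32K)$ and
$$g(u)=\cos(3u/2)\{\sin(u/4)/(u/4)\}^2.$$
Then $g(u)=E\cos(\xi u)$ for $\xi$ with the triangular law on $[1,2]$. Put $F(b)=Pg\{R(b)\}$ and $F_n(b)=P_ng\{R(b)\}$.

By the first identity in (4), $F(\beta_l^*)\ge\omega_l/4$. If $\beta_k^*$ is the component nearest to $b$ in $\|\cdot\|_\Sigma$, then all others are at distance at least $\Delta/2$. So for large $C_1$,
$$F(b)\le\omega_k\exp\{-\|b-\beta_k^*\|_\Sigma^2/(2h^2)\}+\varepsilon_0. \tag{13}$$

The sets $\{y-x^Tb\le t\}$, with $b$ $s$-sparse, form a union of at most $e^d$ classes of VC dimension at most $s+2$. By Sauer's lemma, the union has VC dimension $O(d)$. The VC inequality (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality bound its uniform deviation by $C\sqrt{d/n}$, with probability at least $1-e^{-\bar d}$. Since $g'$ is integrable, it follows that $|F_n-F|\le\varepsilon_0$ on all $s$-sparse vectors.

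Choose $K$ vectors in turn. Each maximizes $F_n$, to within $\varepsilon_0$, among the $s$-sparse vectors at Euclidean distance more than $r=\Delta/(2\sqrt M)$ from the earlier choices.

Suppose the earlier choices are within $C\sigma\le r/2$ of distinct components. Then every unmatched $\beta_l^*$ is admissible, so the next choice $b$ has $F(b)\ge\omega_l/4-3\varepsilon_0$. By (13),
$$\omega_k\exp\{-\|b-\beta_k^*\|_\Sigma^2/(2h^2)\}\ge\omega_l/8.$$
This gives $\|b-\beta_k^*\|_2\le C\sigma\sqrt{\log K}<r/2$, so $k$ is unmatched. Taking $l=k$ then gives $\|b-\beta_k^*\|_2\le C\sigma$, which completes the induction. ∎
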